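\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\title{A Critical Time-Scale Ratio for Finite-Time Tracking of State Constrained Pure-Feedback Systems with Uncertain Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when any controller at all can bring the tracking error of an uncertain pure-feedback system into a prescribed band by a prescribed time under full-state constraints. The plants have bounded unmatched perturbations and virtual control gains that may vary with time and state in $[1,\gamma]$, $\gamma>1$. The answer is governed by one number $\rho_*(\gamma)>1$, a critical ratio between the time scales of successive loops. An explicit family of inequalities is necessary at the ratio $\rho_*$, for every deterministic causal controller. At any larger ratio, and with a smaller constant, it is sufficient from a stated box of initial states. Both constants are independent of the order $n$. Consequently, for fixed accuracy and uniformly bounded perturbations that act on the first channel, the least feasible bound on $x_n$ is $\rho_*^{\,n^2/2+o(n^2)}$. We prove that $\gamma/4\le\rho_*\le6\gamma+2$ and that
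\[
\ln\rho_*(\gamma)\sim\frac{\pi^2}{8\ln(1/(\gamma-1))}\qquad(\gamma\downarrow1).
\]
When disturbances act on the first three channels, the same ratio is critical for smooth time-invariant plants, so learning the nonlinearities cannot lower it.
\end{abstract}

\section{Introduction}

Uncertain pure-feedback systems are usually controlled one loop at a time. Ge and Wang \cite{gewang} used the mean value theorem to give such systems an affine form with unknown gains. Swaroop et al.\ \cite{swaroop} replaced the derivatives of virtual controls by filters. Bechlioulis and Rovithakis \cite{br} obtained prescribed performance without function approximators, and Berger, Ilchmann and Ryan \cite{bir} gave a funnel controller that tolerates an unknown control direction. Recursive designs typically make each loop much faster than the preceding one, so their signal bounds grow very quickly with the order. Some growth is known to be intrinsic. Sussmann and Kokotovi\'c \cite{sk} and Polyak and Smirnov \cite{ps} studied the peaking caused by fast poles, and Tsiamis et al.\ \cite{tsiamis} proved learning costs exponential in the dimension for discrete-time linear systems.

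State constraints turn this growth into a question of feasibility. Blanchini \cite{blanchini} surveyed the invariant-set approach to that question. Tee, Ge and Tay \cite{tgt} developed barrier Lyapunov functions, and Tee and Ge \cite{tg} introduced an integral version with an offline check on the virtual controls. Zhao and Song \cite{zs} proposed a transformation that dispenses with this check. Mishra and Jagtap \cite{mj} gave recursive sufficient conditions for combining performance and input constraints, while Berger \cite{berger} widened the funnel during saturation. Dong, Guo and Berger \cite{dgb} compared a sufficient input level with the least possible one for a position--velocity system.

Wu, Wang and Ma \cite{wwm} added a finite-time requirement. Their adaptive fuzzy controller is designed to reach a preset accuracy at a preset time under full-state constraints, provided that a semi-infinite program in the controller gains has a solution. Such a check concerns one design. If it fails, the designer does not learn whether the task is impossible or the design is conservative.

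We study the task itself, over all deterministic causal controllers. Let $k_1$ be the final accuracy, $k_i$ the constraint on $x_i$ for $i\ge2$, and $D_i$ the perturbation bound in channel $i$. Define the \emph{feasibility index}
\begin{equation}\label{index}
F_\rho(k,D)=\max\left\{\max_{2\le j\le n}\frac{D_{j-1}}{k_j},\
\max_{1\le i<j<l\le n}\frac{D_{j-1}\,\rho^{(j-i)(l-j)/2}}{k_i^{(l-j)/(l-i)}\,k_l^{(j-i)/(l-i)}}\right\}.
\end{equation}
For gains that may vary with time and state in $[1,\gamma]$, the contributions are as follows.

(1) There is a critical ratio $\rho_*(\gamma)$ such that feasibility implies $F_{\rho_*}\le1+\gamma$. For each $\rho>\rho_*$, the condition $F_\rho\le c(\gamma,\rho)$ implies feasibility once the prescribed convergence speed is added to $D_1$. Neither constant depends on $n$ (Theorems~\ref{suff} and~\ref{nec}).

(2) The ratio exceeds $1$ for every $\gamma>1$. It has order $\gamma$ for large $\gamma$, and we determine its sharp asymptotics as $\gamma\downarrow1$ (Theorem~\ref{value}). Growth like $\rho_*^{\,n^2/2}$ in the state bounds is therefore a property of the plant class, which no design avoids (Corollary~\ref{growth}).

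(3) If small disturbances are allowed in the first two channels, the necessary inequalities with $i\ge3$ also hold when only smooth time-invariant plants are admitted (Theorem~\ref{ti}).

To our knowledge, no earlier work gives such a threshold or a lower bound with a quadratic exponent for this problem. The products in \eqref{index} have the form of Kolmogorov's inequalities between derivatives \cite{kolm}, and constant characteristic ratios are a classical tuning rule \cite{naslin}. Our main new step is to add up shifted and rescaled copies of one invariant set. This turns any controller that succeeds on a finite stretch of the chain into controllers of every order.

Section 2 sets up the problem. Section 3 constructs the controller, and Section 4 proves necessity. Section 5 estimates the critical ratio. Section 6 contains two examples, and Section 7 lists what remains open.

\section{Problem Statement and Preliminaries}

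Consider, for $n\ge2$, the system
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_i=f_i(t,\bar x_i,x_{i+1})+d_i(t),\quad i=1,\dots,n-1,\\
\dot x_n=f_n(t,x,u)+d_n(t),\\
y=x_1,
\end{array}\right.
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$. The unknown functions $f_i,d_i$ are piecewise continuous in $t$. Each $f_i$ is $C^1$ in its other arguments, with derivatives bounded on bounded sets. The reference $y_d$ is $C^1$, and $y_d,\dot y_d$ are bounded. Put $z_1=x_1-y_d$ and $z_i=x_i$ for $i\ge2$.

\begin{assumption}\label{a1}
For $i<n$, $1\le\partial f_i/\partial x_{i+1}\le\gamma$, where $\gamma>1$. The derivative $\partial f_n/\partial u$ has a constant unknown sign and modulus at least some unknown $g_*>0$. The function $f_n(t,x,0)+d_n(t)$ is bounded for bounded $x$, uniformly in $t$.
\end{assumption}

\begin{assumption}\label{a2}
The perturbations $w_1=f_1(t,x_1,0)+d_1-\dot y_d$ and $w_i=f_i(t,\bar x_i,0)+d_i$, $1<i<n$, satisfy $|w_i|\le D_i$.
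\end{assumption}

Plants satisfying both assumptions are called \emph{admissible}. Gain intervals $[g_{i0},\gamma g_{i0}]$ reduce to $[1,\gamma]$ by rescaling the states. By the mean value theorem, every solution satisfies
\begin{equation}\label{mvt}
\dot z_i=g_i(t)z_{i+1}+w_i,\qquad g_i(t)\in[1,\gamma],\quad i<n.
\end{equation}

Let $\vartheta$ be Lipschitz and nonincreasing, with $\vartheta(0)=1$ and $\vartheta=0$ on $[T_0,\infty)$. Given $k_1,\dots,k_n>0$ and $\mu_0\ge0$, the objective is
\begin{equation}\label{goal}
|z_1(t)|\le\mu(t):=k_1+\mu_0\vartheta(t),\qquad |x_i(t)|\le k_i\quad(2\le i\le n),\qquad t\ge0.
\end{equation}
The performance function of \cite{wwm} has this form, and the first inequality also confines $x_1$.

Fix an initial state. A \emph{controller} is a rule that assigns a solution of \eqref{plant} to each plant and is nonanticipating: if the right-hand sides of two plants agree along the solution of the first on $[0,t_0)$, then the two state trajectories agree on $[0,t_0]$. This covers static, dynamic, adaptive and switching feedback with unique solutions. The objective is \emph{feasible} if, from some initial state, one controller achieves \eqref{goal} for every admissible plant.

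A positive sequence is \emph{$\rho$-separated} if $r_{i-1}r_{i+1}\ge\rho r_i^2$ for all $i$. When $r_i$ is the amplitude of $z_i$, the quotient $r_{i+1}/r_i$ is the speed of loop $i$. Separation thus says that each loop is at least $\rho$ times faster than the preceding one.

A \emph{body} is a nonempty compact convex set symmetric about the origin. It lies either in $\R^{\Z}$, with the product topology, or in the coordinate space of a finite interval of indices. Finite vectors are extended by zero, and covectors $p$ always have finite support. We call $(\xi,p)$ a \emph{contact pair} of a body $K$ if $\xi\in K$ maximizes $p\cdot\xi$ over $K$. Define
\[
H(\xi,p)=\max_{g_i\in[1,\gamma]}\sum_i g_ip_i\xi_{i+1}.
\]

\begin{lemma}\label{ops}
The following rules hold for every $\gamma\ge1$.

(a) Suppose that a sum of bodies $\sum_qK_q$ converges absolutely and uniformly in each coordinate. Then it is a body. If $(\sum_q\xi^q,p)$ is a contact pair, where $\xi^q\in K_q$, then each $(\xi^q,p)$ is a contact pair of $K_q$, and $H(\sum_q\xi^q,p)\le\sum_qH(\xi^q,p)$.

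(b) Let $K$ be the projection of a body $\Omega\subset\R^\Z$ on the indices $i,\dots,l$. If $(\xi,p)$ is a contact pair of $K$ and $x\in\Omega$ projects to $\xi$, then $(x,p)$ is a contact pair of $\Omega$, and $H(\xi,p)\le H(x,p)+|p_l||x_{l+1}|$.

(c) For $q\in\Z$ and $r,\omega>0$, define $T=T_{q,r,\omega}$ by $(T\xi)_{q+j}=r\omega^j\xi_j$, and put $p'_j=\omega^jp_{q+j}$. Then $(T\xi,p)$ is a contact pair of $TK$ exactly when $(\xi,p')$ is one of $K$, and $H(T\xi,p)=r\omega H(\xi,p')$.
\end{lemma}

\begin{proof}
In (a), the sum is a continuous linear image of the compact set $\prod_qK_q$. A summand that is not maximal could be improved, and $H$ is subadditive in $\xi$. For (b), choose $g_l=1$ in $H(x,p)$. Part (c) is a substitution.
\end{proof}

\begin{definition}\label{cell}
Let $a,b\ge1$ be integers and $P,V>0$. An \emph{$(a,b)$-cell with bounds $P,V$} is a body in the coordinates $\xi_{-a},\dots,\xi_{b-1}$ on which $|\xi_{-a}|\le P$, and whose contact pairs satisfy
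\begin{equation}\label{cellineq}
H(\xi,p)+|p_{-1}|\le V|p_{b-1}|.
\end{equation}
The \emph{critical ratio} is $\rho_*(\gamma)=e^{\lambda_*}$, where
\begin{equation}\label{lstar}
\lambda_*=\inf_{\text{all cells}}\ \frac{2}{ab}\ln\Big((1+\gamma)P^{\frac b{a+b}}V^{\frac a{a+b}}\Big).
\end{equation}
\end{definition}

Inequality \eqref{cellineq} is the boundary condition for robust controlled invariance of an uncertain chain. The chain has a unit disturbance in the equation for $\xi_{-1}$ and an input bounded by $V$ in the equation for $\xi_{b-1}$. Section 5 shows that $0<\lambda_*<\infty$.

The next lemma assembles an infinite chain from one cell. Minkowski sums over time steps are a standard source of invariant sets \cite{rakovic}. Here the sum runs over positions in the chain.

\begin{lemma}\label{assembly}
Let $\lambda>\lambda_*$. There is $\sigma=\sigma(\gamma,\lambda)>0$ with the following property. For every $e^\lambda$-separated sequence $(r_i)_{i\in\Z}$ there is a body $\Omega\subset\prod_i[-r_i,r_i]$ whose contact pairs satisfy
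\begin{equation}\label{margin}
H(x,p)\le-\sigma\sum_ir_{i+1}|p_i|.
\end{equation}
For $r_i=e^{\lambda i^2/2}$, it can be chosen so that $\max_\Omega x_i=r_i$ for every $i$.
\end{lemma}

\begin{proof}
By \eqref{lstar}, some cell $\mathcal C$ satisfies
\[
\theta:=P^{\frac b{a+b}}V^{\frac a{a+b}}e^{-\lambda ab/2}<\frac1{1+\gamma}.
\]
The map $T_{0,1,\omega}$ produces a cell with bounds $\omega^{-a}P,\ \omega^bV$ and the same $\theta$. We may therefore assume that $P=\theta e^{\lambda a^2/2}$ and $V=\theta e^{\lambda b^2/2}$.

The sequence $\ln r_i-\lambda i^2/2$ is convex. A supporting line at $q$ gives $\omega_q>0$ such that
\begin{equation}\label{support}
r_q\omega_q^{\,j}\le r_{q+j}e^{-\lambda j^2/2}\qquad(j\in\Z).
\end{equation}
Let $K_q=T_{q,r_q,\omega_q}\mathcal C$, regarded as a body in $\R^\Z$. For its contact pairs, Lemma~\ref{ops}(c), \eqref{cellineq} and \eqref{support} give
\[
H(\xi^q,p)\le-r_q|p_{q-1}|+\theta r_{q+b}|p_{q+b-1}|+\gamma\theta r_{q-a}|p_{q-a-1}|.
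\]
The last term accounts for $g_{q-a-1}p_{q-a-1}\xi^q_{q-a}$, the only term outside the cell.

Each coordinate of $\sum_{q\in\Z}K_q$ involves $a+b$ summands. By Lemma~\ref{ops}(a), this sum satisfies \eqref{margin} with $1-(1+\gamma)\theta>0$ in place of $\sigma$. In particular, it is not $\{0\}$. Put $m_j=\max_{\mathcal C}\xi_j$ and $B=\sum_jm_je^{-\lambda j^2/2}>0$. The maximum of the $i$th coordinate over the sum is
\[
\sum_jr_{i-j}\,\omega_{i-j}^{\,j}m_j\le Br_i.
\]
If $r_i=e^{\lambda i^2/2}$, the choice $\omega_q=e^{\lambda q}$ gives equality in \eqref{support}, and hence here. Take $\Omega=B^{-1}\sum_qK_q$ and $\sigma=(1-(1+\gamma)\theta)/B$.
\end{proof}

We also need the viability theorem in the following form.

\begin{lemma}[{\cite[Chapter 3]{aubin}}]\label{viab}
Let $K\subset\R^d$ be compact and convex. Let $\mathcal F(t,x)$ be bounded and upper semicontinuous on $[0,\infty)\times K$, with nonempty compact convex values. Suppose that for all $t$ and $x$, some $v\in\mathcal F(t,x)$ satisfies $p\cdot v\le0$ for every outward normal $p$ of $K$ at $x$. Then from every point of $K$ there is a solution of $\dot x\in\mathcal F(t,x)$ that stays in $K$ for all $t\ge0$.
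\end{lemma}

\section{Controller Design}

Fix $\rho=e^\lambda>\rho_*$, take $\sigma$ from Lemma~\ref{assembly}, and set
\begin{equation}\label{cdef}
c=c(\gamma,\rho)=\min\Big\{\frac16,\ \frac{\sigma}{6(\gamma+2)}\Big\}.
\end{equation}
Let $D_1^+=D_1+\mu_0\|\dot\vartheta\|_\infty$ and $D_i^+=D_i$ for $i>1$. Throughout this section, assume that
\begin{equation}\label{hyp}
F_\rho(k,D^+)\le c,\qquad |z_1(0)|\le\mu_0,\qquad |x_i(0)|\le D^+_{i-1}\quad(2\le i\le n).
\end{equation}
The design takes four steps, whatever the order.

\textbf{Step 1:} \emph{Separated amplitudes.} Let $\kappa$ be the greatest convex minorant of $i\mapsto\ln k_i-\lambda i^2/2$ on $\{1,\dots,n\}$, continued to $\Z$ with its two end slopes. The sequence $r_i=\exp(\kappa(i)+\lambda i^2/2)$ is $\rho$-separated, and $r_i\le k_i$ for $1\le i\le n$.

The value $\kappa(j)$ is the least linear interpolant of the data between indices $i\le j\le l$. The interpolant of the square function at $j$ equals $j^2+(j-i)(l-j)$. Hence
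\begin{equation}\label{envelope}
F_\rho(k,D^+)=\max_{2\le j\le n}D^+_{j-1}/r_j,
\end{equation}
and \eqref{hyp} gives $D_i^+\le cr_{i+1}$ for $i<n$.

\textbf{Step 2:} \emph{The target set.} Let $\Omega$ be the body of Lemma~\ref{assembly} for this sequence. The body $\frac16\Omega+c\prod_i[-r_i,r_i]$ lies in $\prod_i[-r_i/3,r_i/3]$. By Lemma~\ref{ops}(a), it satisfies \eqref{margin} with $\sigma/6-\gamma c\ge2c$ in place of $\sigma$.

Put $m=n-1$ and $U=r_n/3$, and let $K$ be the projection of this body on the indices $1,\dots,m$. By Lemma~\ref{ops}(b), the contact pairs of $K$ satisfy
\begin{equation}\label{Kineq}
H(\xi,p)+2c\sum_{i=1}^mr_{i+1}|p_i|\le U|p_m|.
\end{equation}
Define $e=(z_1-z_1(0)\vartheta,\,x_2,\dots,x_m)$. By \eqref{mvt},
\[
\dot e_i=g_ie_{i+1}+\tilde w_i\quad(i<m),\qquad \dot e_m=g_mx_n+\tilde w_m,\qquad|\tilde w_i|\le cr_{i+1}.
\]
Since $K$ contains the box $c\prod_{i=1}^m[-r_i,r_i]$, we have $e(0)\in K$. Also $|x_n(0)|\le cr_n\le U/2$.

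\textbf{Step 3:} \emph{The virtual control.} We use a continuous version of extremal aiming \cite{ks}. Let $\Pi$ be the Euclidean projection onto $K$, and put $p=e-\Pi e$. Then $(\Pi e,p)$ is a contact pair, $p$ is a Lipschitz function of $e$, and $\frac12\|p\|^2$ has gradient $p$. Set
\[
\underline r=\min_{1\le i\le n}r_i,\qquad\Delta=\frac{c\underline r}{2\gamma},\qquad\varepsilon=\frac{\gamma\Delta^2}{2(1+\gamma)U},
\]
and, with $\operatorname{sat}$ the unit saturation,
\begin{equation}\label{alpha}
\alpha=-2U\operatorname{sat}(p_m/\varepsilon),\qquad\psi=(x_n-\alpha)/U.
\end{equation}
Initially $p=0$ and $|\psi|\le1/2$.

Consider an interval starting at $0$ on which $|\psi|<1$. There $|x_n|<3U\le k_n$. If $|p_m|\ge\varepsilon$, then $p_mx_n\le-U|p_m|$. Otherwise $p_mx_n\le U\varepsilon$. In both cases $U|p_m|+g_mp_mx_n\le(1+\gamma)U\varepsilon$. Writing $e=\Pi e+p$ and using \eqref{Kineq}, we obtain almost everywhere
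\begin{align*}
\frac{d}{dt}\frac{\|p\|^2}2&\le H(\Pi e,p)+\gamma\|p\|^2+c\sum_{i=1}^mr_{i+1}|p_i|+g_mp_mx_n\\
&\le-c\underline r\|p\|+\gamma\|p\|^2+(1+\gamma)U\varepsilon.
\end{align*}
The last expression equals $-\gamma\Delta^2/2$ at $\|p\|=\Delta$, so it is negative near that level. Therefore $\|p\|<\Delta$ and $|e_i|\le r_i/3+\Delta<k_i$. Thus \eqref{goal} holds as long as $|\psi|<1$.

\textbf{Step 4:} \emph{The input.} To handle the unknown control direction, we use a funnel law of the type in \cite{bir}:
\begin{equation}\label{input}
u=N\Big(\frac1{1-\psi^2}\Big)\psi,\qquad N(v)=v\cos v.
\end{equation}
The closed loop is locally Lipschitz in the state on $\{|\psi|<1\}$, so it has a unique maximal solution there. By Step 3, the signals $x$, $\dot e$ and $\dot\alpha$ are essentially bounded on its whole interval of existence. Assumption~\ref{a1} then gives
\[
U\dot\psi=g_n(t)u+\beta(t),\qquad|\beta|\le\beta_0,\qquad\varsigma g_n\ge g_*,
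\]
for a constant $\beta_0$ and a fixed sign $\varsigma$. Choose $\psi_*\in(1/2,1)$ with $\varsigma N(1/(1-\psi_*^2))<-2\beta_0/g_*$. Then $\psi\dot\psi<0$ at almost every time at which $|\psi|$ is near $\psi_*$. Hence $|\psi|\le\psi_*$, the solution exists for all $t\ge0$, and $u$ is bounded. We have proved the following.

\begin{theorem}\label{suff}
Let $\rho>\rho_*(\gamma)$, and let $c(\gamma,\rho)$ be given by \eqref{cdef}. For every $n\ge2$, if \eqref{hyp} holds, then the controller \eqref{alpha}--\eqref{input} achieves \eqref{goal} for every admissible plant, and its input is bounded.
\end{theorem}

\begin{remark}
The controller uses no function approximator and no derivative of $y_d$. The solution stays strictly inside the region \eqref{goal}, so the assumptions are needed only there. A single cell, depending on $\gamma$ and $\rho$, serves for all orders and all constraints.
\end{remark}

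\section{Feasibility Check}

We now show that the same index limits every controller. Suppose that the objective is feasible.

Fix $j\ge2$ and write $\bar D=D_{j-1}$, which we may assume positive. Consider the admissible test plants
\begin{equation}\label{test}
\dot z_s=g_s(t)z_{s+1}+w(t)\one_{s=j-1}\quad(s<n),\qquad\dot x_n=u,
\end{equation}
where $g_s\in[1,\gamma]$ and $w\in[-\bar D,\bar D]$ are step functions with finitely many jumps. Unit gains and $w\equiv\bar D$ give $\dot z_{j-1}\ge\bar D-k_j$. Since $z_{j-1}$ is bounded, $\bar D\le k_j$.

Next fix $i<j<l$. Let $R$ be the set of all vectors $(z_i,\dots,z_{l-1})(t)$ with $t\ge T_0$ that occur for some test plant. Let $K$ be the closed convex hull of $R\cup(-R)$, and let $h(p)=\max_Kp\cdot\xi$. Then $K$ is a body on which $|\xi_i|\le k_i$.

Choose a covector $p$, constant gains $g_s\in[1,\gamma]$ with $g_{l-1}=1$, and a point $\xi\in R$ reached at time $t_0$. From $t_0$ on, switch the plant to these gains and to $w=\bar D\operatorname{sgn}p_{j-1}$. The controller is nonanticipating, so the new solution also passes through $\xi$ at $t_0$. It remains in $R$ afterwards. Its components $z_i,\dots,z_{l-1}$ have Lipschitz constants bounded in terms of $\gamma,k,\bar D$, and $|z_l|\le k_l$. Thus, for $0<\tau\le1$,
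\begin{equation}\label{branch}
h(p)\ge p\cdot\xi+\tau\Big(\sum_{s=i}^{l-2}g_sp_s\xi_{s+1}+\bar D|p_{j-1}|-k_l|p_{l-1}|\Big)-C\|p\|\tau^2,
\end{equation}
where $C$ is independent of $\xi$, $p$ and $\tau$.

This inequality is unchanged under $(\xi,p)\mapsto(-\xi,-p)$ and is affine in $\xi$. It therefore holds on all of $K$. At a contact pair, divide by $\tau$, let $\tau\downarrow0$ and maximize over the gains. This gives
\[
H(\xi,p)+\bar D|p_{j-1}|\le k_l|p_{l-1}|.
\]
After a shift of indices, $K/\bar D$ is a $(j-i,l-j)$-cell with bounds $k_i/\bar D$ and $k_l/\bar D$. Definition~\ref{cell} now yields
\begin{equation}\label{triple}
D_{j-1}\,\rho_*^{(j-i)(l-j)/2}\le(1+\gamma)\,k_i^{\frac{l-j}{l-i}}k_l^{\frac{j-i}{l-i}}.
\end{equation}
This proves the converse to Theorem~\ref{suff}.

\begin{theorem}\label{nec}
For every $n\ge2$, every reference and every $T_0$, feasibility of \eqref{goal} implies $F_{\rho_*}(k,D)\le1+\gamma$.
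\end{theorem}

The test plants \eqref{test} vary in time. A controller might hope to do better on a time-invariant plant by learning it. The next result shows that it cannot, apart from possible effects in the first two channels. The reason is that a small disturbance keeps the state away from the places where the plant has already been observed.

\begin{theorem}\label{ti}
Let $D_1>\|\dot y_d\|_\infty$ and $D_2>0$. Suppose that one controller achieves \eqref{goal} for all admissible plants whose functions $f_i$ are smooth and independent of $t$. Then \eqref{triple} holds whenever $3\le i<j<l\le n$.
\end{theorem}

\begin{proof}
Replace \eqref{test} by the plants
\begin{gather*}
\dot x_1=x_2+d_1,\qquad\dot x_2=x_3+d_2,\qquad\dot x_n=u,\\
\dot x_s=G_s(\bar x_3)x_{s+1}+w(t)\one_{s=j-1}\quad(3\le s<n).
\end{gather*}
Here $G_s:\R^3\to[1,\gamma]$ is smooth, $w$ is as before, and $d_1,d_2$ are step functions with $|d_1|<D_1-\|\dot y_d\|_\infty$ and $|d_2|<D_2$. Define $R$ and $K$ from this family. It suffices to prove \eqref{branch} for a point $\xi\in R$ reached at time $t_0$. Let $\Gamma=\bar x_3([0,t_0])$ be the path already visited.

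Choose an allowed constant value $d^\circ=(d_1^\circ,d_2^\circ)$ such that
\begin{itemize}
\item[(i)] $(x_2,x_3)(t')+d^\circ\ne0$ for all $t'\in[0,t_0]$;
\item[(ii)] $(x_2,x_3)(t')+d^\circ$ is not a multiple of $(\dot x_1,\dot x_2)(t')$, for almost all $t'\in[0,t_0]$.
\end{itemize}
Almost every $d^\circ$ works. Condition (i) excludes a Lipschitz curve in the plane. Condition (ii) excludes at most a line for each $t'$, and Fubini's theorem applies.

We claim that a Lipschitz curve $X(t)\in\R^3$ with $(\dot X_1,\dot X_2)=(X_2,X_3)+d^\circ$ spends zero time in $\Gamma$. Let $E$ be the set of $t'$ at which $\dot{\bar x}_3$ is undefined or zero, or at which (ii) fails. By the area formula for Lipschitz curves \cite{federer}, $\bar x_3(E)$ has length zero, and $\dot X=0$ almost everywhere on $X^{-1}(\bar x_3(E))$. By (i), this preimage is null. Now suppose that $X(t)=\bar x_3(t')$ with $t'\notin E$, and that $\dot X(t)$ exists. The two velocities are linearly independent by (ii). Hence $(t,t')$ is an isolated solution of $X(t)=\bar x_3(t')$. There are only countably many isolated solutions, which proves the claim.

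Let $\chi_\epsilon:\R^3\to[0,1]$ be smooth, equal to $1$ near $\Gamma$, and zero outside the $\epsilon$-neighborhood of $\Gamma$. Replace $G_s$ by $\chi_\epsilon G_s+(1-\chi_\epsilon)g_s$. After $t_0$, use the disturbances $d^\circ$ and $w=\bar D\operatorname{sgn}p_{j-1}$. The new plant belongs to the family, and its solution $x^\epsilon$ agrees with $x$ up to $t_0$.

By \eqref{goal}, the curves $\bar x_3^\epsilon$ are uniformly Lipschitz on $[t_0,t_0+1]$. Along a sequence $\epsilon\downarrow0$ they converge uniformly to a curve $X$ as in the claim. Dominated convergence gives $\int_{t_0}^{t_0+1}\chi_\epsilon(\bar x_3^\epsilon)\,dt\to0$. The gains along $x^\epsilon$ therefore converge to $g_s$ in $L^1$. The computation leading to \eqref{branch} now applies with an additional error that tends to zero.
\end{proof}

\section{The Critical Ratio}

It remains to estimate $\rho_*$, and above all to show that $\rho_*>1$. Put $\delta=\gamma-1$. In this section, $C$ denotes absolute constants.

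\textbf{Step 1:} \emph{An upper bound for every $\gamma$.} Let $\rho=6\gamma+2$, $r_i=\rho^{i(i+1)/2}$ and $\omega_i=r_{i+1}/r_i=\rho^{i+1}$. Introduce the backstepping coordinates $v_{-1}=\xi_{-1}$ and $v_{i+1}=\xi_{i+1}+2\omega_iv_i$, and let
\[
\mathcal C=\{\xi:\ |v_i|\le r_i,\ -1\le i\le b-1\}.
\]
Consider $\dot\xi_i=g_i\xi_{i+1}+w\one_{i=-1}$, where $|w|\le1$, $g_{b-1}=1$, and $\xi_b$ is defined by $v_b=0$. On $\mathcal C$ we have $|\xi_b|\le2r_b$ and
\[
\dot v_i=g_i(v_{i+1}-2\omega_iv_i)+\beta_i,\qquad\beta_{-1}=w,\qquad\beta_{i+1}=2\omega_i\dot v_i.
\]
If $|\beta_i|\le r_{i+1}$, then $|\dot v_i|\le(3\gamma+1)r_{i+1}$ and $|\beta_{i+1}|\le r_{i+2}$. By induction this bound holds for all $i$. It follows that $v_i\dot v_i\le0$ when $|v_i|=r_i$, so $p\cdot\dot\xi\le0$ at every contact pair. Hence $\mathcal C$ is a $(1,b)$-cell with bounds $1$ and $2r_b$. Letting $b\to\infty$ in \eqref{lstar} gives $\rho_*\le6\gamma+2$.

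\textbf{Step 2:} \emph{Bounded motions and a first lower bound.} Let $\lambda>\lambda_*$ and $r_i=e^{\lambda i^2/2}$. Take $\Omega$ from Lemma~\ref{assembly}. By the last assertion of that lemma, there is $x^\circ\in\Omega$ with $x^\circ_0=1$. Let $\phi(t,x_0)$ be continuous, with values between $0$ and $\delta x_0$. We claim that
\begin{equation}\label{infinite}
\dot x_i=x_{i+1}+\phi(t,x_0)\one_{i=-1}\quad(i\in\Z),\qquad x(0)=x^\circ,
\end{equation}
has a solution with $|x_i(t)|\le r_i$ for all $i$ and all $t\ge0$.

Project $\Omega$ on the indices $-M,\dots,M$, and replace the last equation by $\dot x_M\in[-r_{M+1},r_{M+1}]$. Lift any point of the projection to $x\in\Omega$. The velocity $v$ given by \eqref{infinite} satisfies $p\cdot v\le H(x,p)\le0$ for every outward normal $p$. Lemma~\ref{viab} gives a solution in the projection. The Arzel\`a--Ascoli theorem and a diagonal argument as $M\to\infty$ prove the claim.

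Every such solution satisfies $x_0(t)\ge1-r_1t$. For $\phi=\delta x_0$, the coordinate $x_{-1}$ therefore increases by at least $\gamma/(2r_1)$ on $[0,1/r_1]$. The increase is at most $2r_{-1}$, so $e^\lambda=r_1r_{-1}\ge\gamma/4$. Hence $\rho_*\ge\gamma/4$.

\textbf{Step 3:} \emph{The lower bound for small uncertainty.} We show that
\begin{equation}\label{lower}
\max\{\lambda_*,0\}<\lambda\le\tfrac12\quad\Longrightarrow\quad\delta\le C\lambda^{-2}e^{-\pi^2/(8\lambda)}.
\end{equation}
As in classical sensitivity trade-offs \cite{sbg}, the obstruction comes from analyticity.

Compare two solutions of \eqref{infinite}, one for $\phi=\delta\min\{(1-r_1t)_+,(x_0)_+\}$ and one for $\phi=0$. Along the first, $\phi=\delta(1-r_1t)_+$. The Laplace transform of this pulse is
\[
W(s)=\frac\delta s\Big(1-\int_0^1e^{-st/r_1}dt\Big).
\]
The integral has modulus less than $1$ for $s\ne0$ with $\operatorname{Re}s\ge0$. Moreover, $W(0)=\delta/(2r_1)$, $sW(s)\to\delta$ at infinity in this half-plane, and $1\le r_1\le e^{1/4}$. Hence
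\[
|W(s)|\ge\frac{\delta}{C(1+|s|)}\qquad(\operatorname{Re}s\ge0).
\]

The difference of the two solutions starts at zero. Its transforms satisfy $|Y_j(s)|\le2r_j/\operatorname{Re}s$ and $sY_j=Y_{j+1}+W\one_{j=-1}$. Thus $Y_j=s^jY_0$ and $Y_{-j}=s^{-j}(Y_0+W)$ for $j\ge1$. Write $s=e^\zeta$ with $\zeta=\nu+\ii\eta$, and define
\[
S(\zeta)=1+Y_0(e^\zeta)/W(e^\zeta),
\]
which is analytic for $|\eta|<\pi/2$. For $|\eta|\le\pi/2-\lambda$ we have $(1+|s|)/\operatorname{Re}s\le4e^{|\nu|}/\lambda$. Consequently, for every $j\ge1$,
\begin{equation}\label{Sbounds}
|1-S(\zeta)|\le\frac{Ce^{|\nu|}}{\delta\lambda}e^{\lambda j^2/2-j\nu},\qquad
|S(\zeta)|\le\frac{Ce^{|\nu|}}{\delta\lambda}e^{\lambda j^2/2+j\nu}.
\end{equation}
Taking $j=2$ shows that $S(-\infty)=0$ and $S(+\infty)=1$ on the real axis.

Let $|\eta|\le\eta_0:=\pi/2-2\lambda$. Apply Cauchy's estimate on the disc of radius $\lambda$ about $\zeta$, with $j=\lfloor|\nu|/\lambda\rfloor+1$. Use the first bound in \eqref{Sbounds} if $\nu\ge0$, and the second otherwise. This gives
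\[
|S'(\zeta)|\le C\delta^{-1}\lambda^{-2}e^{2|\nu|-\nu^2/(2\lambda)}.
\]
Since $|\cosh(\zeta/2)|^2=(\cosh\nu+\cos\eta)/2\ge e^{|\nu|}/4$, the analytic function
\[
J(\zeta)=S'(\zeta)\,e^{\zeta^2/(2\lambda)}/\cosh^4(\zeta/2)
\]
satisfies $|J(\zeta)|\le C\delta^{-1}\lambda^{-2}e^{-\eta^2/(2\lambda)}$ on the strip $|\eta|\le\eta_0$. It is bounded there, so the three-lines theorem transfers the bound on the two edges to the real axis. Therefore
\[
1=\int_\R S'(\nu)\,d\nu\le C\delta^{-1}\lambda^{-2}e^{-\eta_0^2/(2\lambda)}\int_\R e^{-\nu^2/(2\lambda)}\cosh^4(\nu/2)\,d\nu.
\]
The last integral is bounded for $\lambda\le1/2$, and $\eta_0^2/(2\lambda)\ge\pi^2/(8\lambda)-\pi$. This proves \eqref{lower}. The upper bound in \eqref{lower} tends to zero with $\lambda$, so $\lambda_*>0$ for every $\delta>0$.

\textbf{Step 4:} \emph{The matching upper bound.} We show that
\begin{equation}\label{upper}
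0<\lambda\le\tfrac12,\quad\delta\le C^{-1}\lambda^2e^{-\pi^2/(8\lambda)}\quad\Longrightarrow\quad\lambda_*\le\lambda+\lambda^2.
\end{equation}
We first build a disturbance response of the chain with unit gains from a Gaussian in $\ln s$, a kernel familiar from $q$-difference equations \cite{ramis}. Let $\Phi$ be the entire extension of the normal distribution function with mean $0$ and variance $\lambda$. Integration along horizontal lines gives
\begin{equation}\label{Phi}
|\Phi(\nu+\ii\eta)|\le e^{\eta^2/(2\lambda)}\Phi(\nu),\qquad|1-\Phi(\nu+\ii\eta)|\le e^{\eta^2/(2\lambda)}(1-\Phi(\nu)).
\end{equation}
Let $\eta_1=\pi/2+\lambda$, and let $\mathcal L$ consist of the rays $\arg s=\pm\eta_1$, oriented upwards. For $j\in\Z$ and $t>0$, define
\[
\hat\kappa_j(s)=s^j\big(\Phi(\ln s)-\one_{j\ge0}\big),\qquad\kappa_j(t)=\frac1{2\pi\ii}\int_{\mathcal L}\hat\kappa_j(s)e^{st}ds.
\]
By \eqref{Phi}, each $\hat\kappa_j$ is bounded on the sector $|\arg s|\le\eta_1$. Since $\int_{\mathcal L}e^{st}ds=0$, differentiation gives $\dot\kappa_j=\kappa_{j+1}$.

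For $j\ne-1$, we have $\hat\kappa_j=O(|s|^{-2})$ at infinity in the sector, so Cauchy's theorem gives $\kappa_j(0+)=0$. The same argument applies to $\hat\kappa_{-1}-1/(s+1)$. The subtracted term contributes $e^{-t}$, so $\kappa_{-1}(0+)=1$.

For $j\ne0$, integrate first in $t$, and use \eqref{Phi} together with $\int_\R e^{|j|\nu}(1-\Phi(\nu))\,d\nu=e^{\lambda j^2/2}/|j|$. This yields
\[
\|\kappa_j\|_{L^1}\le\frac{e^{\eta_1^2/(2\lambda)}}{\pi\sin\lambda}\cdot\frac{e^{\lambda j^2/2}}{|j|}.
\]
Taylor's formula on $[t,t+1]$ gives $\|\kappa_0\|_{L^1}\le2\|\kappa_{-1}\|_{L^1}+\|\kappa_1\|_{L^1}$. Thus, for all $j$,
\begin{equation}\label{L1}
\|\kappa_j\|_{L^1}\le Ae^{\lambda j^2/2},\qquad A=C\lambda^{-1}e^{\pi^2/(8\lambda)}.
\end{equation}

Write $\kappa=(\kappa_j)_{j\in\Z}$ and $\Lambda=\{\int_0^\infty\kappa(t)w(t)\,dt:\|w\|_\infty\le1\}$. This is a body, by weak-$*$ compactness of the unit ball of $L^\infty$. If $\xi=\int_0^\infty\kappa w\,dt\in\Lambda$, the two curves
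\[
\tau\mapsto\int_0^\infty\kappa(t+\tau)w(t)\,dt\pm\int_0^\tau\kappa(t)\,dt
\]
start at $\xi$ and stay in $\Lambda$. Their initial velocities are $(\xi_{j+1}\pm\one_{j=-1})_j$. Hence the contact pairs of $\Lambda$ satisfy $\sum_jp_j\xi_{j+1}\le-|p_{-1}|$.

Now put $\lambda'=\lambda+\lambda^2$, $r_i=e^{\lambda'i^2/2}$ and $\omega_q=e^{\lambda'q}$. By \eqref{L1}, on $T_{q,r_q,\omega_q}\Lambda$ we have $|x_{q+j}|\le Ar_{q+j}e^{-\lambda^2j^2/2}$. The sum $\Omega'$ of these bodies over $q\in\Z$ therefore converges, and $|x_i|\le A'r_i$ on it, where $A'=CA/\lambda$. Lemma~\ref{ops} with $\gamma=1$ gives $\sum_ip_ix_{i+1}\le-\sum_ir_{i+1}|p_i|$ at the contact pairs of $\Omega'$. For gains in $[1,1+\delta]$, it follows that
\[
H(x,p)\le-(1-\delta A')\sum_ir_{i+1}|p_i|.
\]
If $\delta A'\le1/2$, Lemma~\ref{ops}(b) shows that the projection of $2\Omega'$ on the indices $-a,\dots,a-1$ is an $(a,a)$-cell with $P=V=2A'e^{\lambda'a^2/2}$. Letting $a\to\infty$ in \eqref{lstar} proves \eqref{upper}.

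Finally, let $L=\ln(1/\delta)\to\infty$ and $Z=\pi^2/(8\lambda_*)$. Applying \eqref{upper} with $\pi^2/(8\lambda)=L-3\ln L$ gives $Z\ge L-3\ln L-\pi^2/8$. In particular, $\lambda_*\to0$. Letting $\lambda\downarrow\lambda_*$ in \eqref{lower} gives $Z\le L+2\ln Z+C$. Hence $Z=L+O(\ln L)$. The four steps establish the following theorem.

\begin{theorem}\label{value}
For every $\gamma>1$, we have $\rho_*(\gamma)>1$ and $\gamma/4\le\rho_*(\gamma)\le6\gamma+2$. As $\delta\downarrow0$,
\[
\ln\rho_*(1+\delta)=\frac{\pi^2}{8\ln(1/\delta)+O(\ln\ln(1/\delta))}.
\]
\end{theorem}

\begin{corollary}\label{growth}
Fix $\gamma>1$, $y_d$, the performance function $\mu$, and a bounded nonnegative sequence $D_1,D_2,\dots$ with $D_1>0$.

(a) Let $k_n^{\min}$ be the infimum of $k_n$ over all feasible choices of $k_2,\dots,k_n$. For $n\ge3$,
\[
k_n^{\min}\ge k_1\Big(\frac{D_1}{(1+\gamma)k_1}\Big)^{n-1}\rho_*^{(n-1)(n-2)/2},
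\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\ln k_n^{\min}}{n^2}=\frac{\ln\rho_*}2>0.
\]

(b) Let $k_i=k_1\omega^{i-1}\rho^{(i-1)^2/2}$ with $\omega,\rho>0$. If $\rho>\rho_*$, every sufficiently large $\omega$ makes the objective feasible at all orders. If $\rho<\rho_*$, then for every $\omega$ it is infeasible at all sufficiently large orders.

(c) If $D_1>\|\dot y_d\|_\infty$ and $D_2,D_3>0$, then (b) remains true when only smooth time-invariant $f_i$ are admitted.
\end{corollary}

\begin{proof}
The sequence in (b) is $\rho$-separated. For $\rho>\rho_*$ and $\omega\ge1$, identity \eqref{envelope} gives $F_\rho(k,D^+)\le\sup_iD_i^+/(k_1\omega)$. Theorem~\ref{suff} therefore applies for large $\omega$, uniformly in $n$. Letting $\rho\downarrow\rho_*$ gives the upper limit in (a). The lower bound in (a) is \eqref{triple} for $(i,j,l)=(1,2,n)$.

For the sequence in (b), inequality \eqref{triple} reads $D_{j-1}(\rho_*/\rho)^{(j-i)(l-j)/2}\le(1+\gamma)k_j$. If $\rho<\rho_*$, it fails at $(1,2,n)$ for large $n$. For (c), use $(3,4,n)$ and Theorem~\ref{ti}.
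\end{proof}

\section{Analytical Illustration}

\textit{Example 1: the best accuracy under given constraints.} Let $n\ge3$, $\mu_0=0$, $D_1>0$, and $D_i=0$ for $i>1$. For given $k_2,\dots,k_n$, put
\[
E_\rho(v)=\max_{3\le l\le n}v\,(v/k_l)^{1/(l-2)}\rho^{(l-1)/2}.
\]
By Theorem~\ref{nec}, no controller guarantees an accuracy $k_1<E_{\rho_*}(D_1/(1+\gamma))$. By Theorem~\ref{suff}, every $k_1\ge E_\rho(D_1/c)$ is feasible if $\rho>\rho_*$ and $D_1\le ck_2$.

Thus the accuracy cannot be made arbitrarily small once $n\ge3$. If all the constraints $k_2,\dots,k_n$ equal one fixed number, the best guaranteed error is at least a positive constant times $\rho_*^{n/2}$.

\textit{Example 2: the value of a better model.} A plant with gains exactly equal to $1$ is admissible for every $\gamma>1$, and $\rho_*(\gamma)\to1$ as $\gamma\downarrow1$. By Corollary~\ref{growth}(a), such plants need only $k_n=e^{o(n^2)}$. The quadratic exponent is therefore caused by the gain uncertainty.

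For a small relative uncertainty $\delta$, the coefficient of $n^2$ is asymptotic to $\pi^2/(16\ln(1/\delta))$. Reducing the uncertainty from $\delta$ to $\delta^2$ asymptotically only halves it.

\section{Conclusion}

For pure-feedback systems with gains varying in $[1,\gamma]$, the feasibility of finite-time tracking under full-state constraints is governed by one critical ratio. The index \eqref{index} gives a necessary condition at that ratio and a sufficient condition at every larger ratio, with constants independent of the order.

Several questions remain. We have no closed form for $\rho_*(\gamma)$, and we do not know whether sufficiency holds at $\rho=\rho_*$. For general $\rho$ near $\rho_*$, the cell and the constant $c(\gamma,\rho)$ come from an infimum and are not explicit. For time-invariant plants, \eqref{triple} is proved only for $i\ge3$. Our lower bounds do not address the smaller class in which the gains are unknown constants.

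\end{document}
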